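# The Best Fixed Points of Off-Policy TD

Claude

*Autonomous unpublished manuscript*

## Abstract

Temporal Difference (TD) learning with linear features can settle on an arbitrarily bad estimate when its samples are drawn off-policy. Kolter (2011) bounded the error for a convex set of sampling distributions and proposed reweighting the data to land in that set. His bound involves the unknown stationary distribution and measures error under the new weights. We show that, under the distribution that produced the data, every member of his set can be arbitrarily bad.

In this paper we give a convex constraint on the weights that controls the error in the original norm. It can be checked from samples, given only a bound on the one-step distribution shift, and it recovers Kolter's theorem with a smaller constant. Our main result is that it can always be met: for every chain, positive sampling distribution and feature set, some weights in $[0,1]$ bring TD within an explicit factor of the best approximation. Whenever the shift bound does not already imply contraction, this is *exactly* the best factor that any estimator with the same information can guarantee for all features. We also show how to learn weights with time and samples that have no explicit dependence on the number of states.

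## 1 Introduction

TD learning estimates the value function of a Markov chain from observed transitions. With linear features and on-policy sampling, its error is at most a fixed multiple of the error of the best linear approximation [13, 14]. We call such a multiple an *approximation factor*. Off-policy, the factor can be infinite. Kolter [8] showed that it is bounded for distributions satisfying a linear matrix inequality, and proposed TD with distribution optimization (TD-DO), which reweights the samples until that inequality holds. The approach was later carried over to state-action values [10].

Other work has gone in three directions. The first bounds the error of TD for a *given* distribution [17, 11, 9, 1]. These bounds are tight on suitable instances [9, 1], but they blow up as the TD matrix approaches singularity. The second reweights toward the stationary distribution or a discounted occupancy [12, 5, 4, 15]. This restores contraction, but in the reweighted norm, and it relies on trajectories or a model of the density ratio. The third replaces TD by a tournament among candidate value functions [16, 6], which for $k$ linear features enumerates exponentially many candidates. To our knowledge, none of this work determines how accurate TD can be made by choosing its weights.

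In this paper we answer that question. We give a convex $k\times k$ constraint that certifies a prescribed factor in the original sampling norm. We prove that it is always feasible at an explicit factor $\alpha^\star$, with no stability hypothesis on the data, and that in the non-contractive regime no estimator beats $\alpha^\star$. In the worst case over features, then, nothing is lost by discarding some samples and running ordinary TD on the rest. Finally, we address a problem left open in [8, Section 4.1], namely which weights to search over when only samples are available.

## 2 Preliminaries and Background

Consider a Markov chain on a finite set $S$, with transition matrix $P$, mean reward $R$ and discount $\gamma\in(0,1)$. With $L=I-\gamma P$, the value function solves $LV=R$. The feature matrix $\Phi$ has rows $\phi(s)^T$ and full column rank $k$.

Samples $(s,r,s')$ are independent. The state $s$ has a positive distribution $d$, the next state follows $P$, and the reward has conditional mean $R(s)$. We write $\mathbf E$ for expectation over one sample, and a prime denotes evaluation at $s'$.

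Let $D=\mathrm{diag}(d)$ and $\langle x,y\rangle=x^TDy$. Norms $\|\cdot\|_D$ and adjoints, such as $P^*=D^{-1}P^TD$, refer to this inner product. Let $\Pi_D$ be the orthogonal projection onto the span of $\Phi$, and let $\Sigma=\Phi^TD\Phi$. Products, minima and inequalities of vectors are entrywise.

Giving state $s$ the weight $\rho(s)\ge0$ leads to the TD fixed point

$$w_\rho=A(\rho)^{-1}\mathbf E[\rho\,\phi\, r],\qquad A(\rho)=\mathbf E[\rho\,\phi(\phi-\gamma\phi')^T]. \tag{1}$$

This is the usual fixed point for the distribution proportional to $\rho d$. A constant $\rho$ gives unweighted TD, and weights in $[0,1]$ can be read as probabilities of keeping a sample.

The weights may depend only on what the learner observes. We model this by a partition $\mathcal O$ of $S$ on whose cells $\phi$ is constant. The learner sees $(o,r,o')$, where $o$ and $o'$ are the cells of $s$ and $s'$. At one extreme it sees the state, and at the other only the features. Let $\mathcal H$ be the space of functions constant on cells, and let $\Pi_{\mathcal O}$ be the orthogonal projection onto it. On $\mathcal H$ define

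$$\bar P=\Pi_{\mathcal O}P,\qquad \bar L=I-\gamma\bar P,\qquad G=\bar L^{-1}=\sum_{t\ge0}\gamma^t\bar P^t .$$

Thus $\bar P$ is the stochastic matrix of observed transitions between cells. The operators $\bar P$ and $G$, and their adjoints, preserve nonnegativity.

### 2.1 Error bounds for off-policy fixed points

The result we improve is the following.

**Theorem 1.** *(Kolter [8], Theorem 2) Let $\mu>0$ be the stationary distribution of $P$, and let $\kappa^2=\max_s(\mu_s/d_s)/\min_s(\mu_s/d_s)$. If*

$$\|\Pi_DP\Phi w\|_D\le\|\Phi w\|_D\quad\text{for all }w, \tag{2}$$

*then the unweighted fixed point $w_1$ satisfies*

$$\|\Phi w_1-V\|_D\le\frac{1+\gamma\kappa}{1-\gamma}\,\|\Pi_DV-V\|_D. \tag{3}$$

In place of $\kappa$ we use any number $b$ with

$$\|P\|_D\le b. \tag{4}$$

Necessarily $b\ge1$, and the proof in [8] shows that $b=\kappa$ is valid. Often a much smaller value is known. Suppose $d$ is stationary for a behavior policy, and the ratios of target to behavior action probabilities are at most $b^2$. Then $d^TP\le b^2d^T$, and (4) follows from Jensen's inequality. In the same setting $\kappa$ can be exponential in $|S|$, as it is for two random walks with opposite drifts.

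## 3 A counterexample for existing reweightings

When $d$ violates (2), TD-DO applies Theorem 1 to a different distribution, and so changes the norm on both sides of (3). The following example shows that the guarantee need not survive a return to the original norm. Stationary and emphatic weights fail in the same way.

**Example 1.** *Let $\gamma=0.9$ and $0<\epsilon\le1/4$. Take three states, with $P=1\mu^T$ and*

$$\mu=(1-2\epsilon,\ \epsilon,\ \epsilon),\qquad d=(1-\epsilon-\epsilon^2,\ \epsilon,\ \epsilon^2),\qquad V=(0,0,1).$$

*The two features are the constant $1$ and $\psi=(0,-1,1)$. Let $q$ be either*

- *any distribution that satisfies (2) in place of $d$ and has a unique TD fixed point, or*
- *the discounted occupancy $(1-\beta)d+\beta\mu$, for any $\beta\in[1/2,1]$.*

*Then the TD fixed point $w$ for $q$ satisfies*

$$\|\Phi w-V\|_D\ge\frac1{6\sqrt\epsilon}\,\|\Pi_DV-V\|_D .$$

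*Proof.* Applying (2) to $1+t\psi$ gives $1\le1+2t(q_3-q_2)+t^2(q_2+q_3)$ for all $t$, so $q_3=q_2$. For the occupancies, $q_2=\epsilon$ and $q_3\ge\epsilon/2$. In both cases $q_3\ge q_2/2$.

Here $Lx-x$ is constant for every $x$, and constants lie in the feature span. The TD coefficient of $\psi$ is therefore the $q$-weighted regression slope

$$\frac{\mathrm{Cov}_q(\psi,V)}{\mathrm{Var}_q(\psi)}=\frac{q_1q_3+2q_2q_3}{q_1q_2+q_1q_3+4q_2q_3}\ge\frac13 .$$

Since $V$ vanishes at states 1 and 2, the error at one of them is at least $1/6$. Hence $\|\Phi w-V\|_D\ge\sqrt\epsilon/6$, whereas $\|\Pi_DV-V\|_D\le\|V\|_D=\epsilon$. $\square$

Unweighted TD fails on the two-state example of [8], so none of these rules is reliable in the sampling norm. We will see that suitable weights achieve a factor below 19 in Example 1, for every $\epsilon$.

## 4 A convex characterization of optimal weights

By (1), the error $V-\Phi w_\rho$ is orthogonal to $L^*(\rho f)$ for every $f$ in the feature span. This is the oblique projection view of TD [11], and it suggests choosing $\rho$ so that $L^*(\rho f)$ is close to $f$. The distance between the two involves $\|P^*(\rho f)\|_D^2$, which is not an average over single observed transitions. We bound this one term by (4). Put $\chi=\gamma^2b^2-1$ and

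$$\mathcal E(h)\equiv2\langle h,Lh\rangle+\chi\|h\|_D^2=\|L^*h\|_D^2+\gamma^2\big(b^2\|h\|_D^2-\|P^*h\|_D^2\big)\ \ge\ \|L^*h\|_D^2 . \tag{5}$$

Define the $k\times k$ matrix

$$F(\rho)=\mathbf E\Big[\big(2\rho-(1+\gamma^2b^2)\rho^2\big)\phi\phi^T-\gamma\rho(1-\rho')\big(\phi\phi'^T+\phi'\phi^T\big)\Big]. \tag{6}$$

Expanding the definitions shows that, for $f=\Phi u$,

$$u^TF(\rho)u=2\langle\rho f,Lf\rangle-\mathcal E(\rho f). \tag{7}$$

For $\alpha\ge1$, our set of valid weights is

$$\mathcal K_\alpha=\{\rho\ge0:\ F(\rho)\succeq\alpha^{-2}\Sigma\}. \tag{8}$$

Finally, define

$$\alpha^\star=\alpha^\star(\mathcal O)=\sqrt{\lambda_{\max}(K)},\qquad K=G+G^*+\chi GG^* . \tag{9}$$

This number is always finite. It depends only on $\gamma$, $b$ and the law of $(o,o')$.

**Theorem 2.** *Suppose $\|P\|_D\le b$.*

*(a) The set $\mathcal K_\alpha$ is convex. Every $\rho\in\mathcal K_\alpha$ has $A(\rho)+A(\rho)^T\succ0$ and, for every reward,*

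$$\|\Phi w_\rho-V\|_D\le\alpha\,\|\Pi_DV-V\|_D. \tag{10}$$

*(b) If (2) holds, then $\mathcal K_\alpha$ contains a constant weight for*

$$\alpha^2=\begin{cases}1+\dfrac{\gamma^2(b^2-1)}{(1-\gamma)^2}&\text{if }\gamma b^2\ge1,\\[2mm] \dfrac1{1-\gamma^2b^2}&\text{if }\gamma b^2<1.\end{cases}$$

*(c) Let $\gamma b\ge1$. Whether or not (2) holds, $\mathcal K_{\alpha^\star}$ contains a weight $\rho\in\mathcal H$ with $0\le\rho\le1$.*

Parts (a) and (b), with $b=\kappa$, give Theorem 1 with a strictly smaller constant. At $\kappa=1$ they give the on-policy constant $1/\sqrt{1-\gamma^2}$. Part (c) is the main result, since it removes the hypothesis (2) altogether. Its condition $\gamma b\ge1$ can always be arranged by increasing $b$. If instead $\gamma b<1$, then $F(1)=(1-\gamma^2b^2)\Sigma$ and unweighted TD already has a finite factor.

To interpret $\alpha^\star$, use $\gamma G\bar P=G-I$ to write

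$$K=I+\gamma^2G(b^2I-\bar P\bar P^*)G^*,\qquad\text{so that}\qquad\alpha^{\star2}\le1+\gamma^2b^2\|G\|_D^2. \tag{11}$$

Suppose the normalized discounted occupancy of $\bar P$, started from the sampling distribution, is at most $C$ times that distribution. Then Jensen's inequality gives $\|G\|_D\le\sqrt C/(1-\gamma)$.

The first formula in (11) identifies $\alpha^\star$ as the bound of Mou, Pananjady and Wainwright [9] for TD with one indicator feature per cell. The constants in (b) also follow from their bound, which for general features can be infinite. What is new in (c) is that one scalar weight per sample secures the factor $\alpha^\star$ for *arbitrary* features, with no loss in $k$ or in the constant.

*Proof.* (of Theorem 2, parts (a) and (b)) The quadratic form $\mathcal E$ is nonnegative, so (7) is concave in $\rho$ for each $u$. Hence $\mathcal K_\alpha$ is convex. For $\rho\in\mathcal K_\alpha$, (7) also gives $A(\rho)+A(\rho)^T\succeq F(\rho)\succ0$.

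Fix any $w$, and put $x=V-\Phi w_\rho$, $f=\Phi(w-w_\rho)$ and $z=L^*(\rho f)$. With $\zeta=\sqrt{1-\alpha^{-2}}$, equations (5), (7) and (8) give

$$\|f-z\|_D^2\le\|f\|_D^2-2\langle\rho f,Lf\rangle+\mathcal E(\rho f)\le\zeta^2\|f\|_D^2 .$$

Since $\langle z,x\rangle=0$, we have $\langle f,x\rangle\le\zeta\|f\|_D\|x\|_D$. Therefore

$$\|V-\Phi w\|_D^2=\|x-f\|_D^2\ge\|x\|_D^2-2\zeta\|f\|_D\|x\|_D+\|f\|_D^2\ge(1-\zeta^2)\|x\|_D^2 .$$

Minimizing over $w$ proves (10).

Under (2), every $f=\Phi u$ satisfies $\langle f,Lf\rangle\ge(1-\gamma)\|f\|_D^2$. For a constant weight $t\in(0,1]$, it follows that

$$u^TF(t)u=2t(1-t)\langle f,Lf\rangle-\chi t^2\|f\|_D^2\ge\big(2(1-\gamma)t-c_0t^2\big)\|f\|_D^2,$$

where $c_0=(1-\gamma)^2+\gamma^2(b^2-1)$. If $\gamma b^2\ge1$, take $t=(1-\gamma)/c_0$, which is then at most 1. Otherwise take $t=1$. This proves (b). $\square$

For part (c) we first treat a single nonnegative feature. The construction resembles the emphatic follow-on recursion [12], but it is capped. We choose the level of the cap so that the mass it removes cancels exactly from the bound.

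**Lemma 1.** *Let $\gamma b\ge1$, and let $\mathcal O$ be any partition of $S$. For every $p\in\mathcal H$ with $p\ge0$, there is $\rho\in\mathcal H$ with $0\le\rho\le1$ and*

$$2\langle\rho p,Lp\rangle-\mathcal E(\rho p)\ge\|p\|_D^2/\alpha^\star(\mathcal O)^2 .$$

*Proof.* Let $M=\alpha^\star(\mathcal O)^2$, and iterate

$$g\ \mapsto\ \min\{Mp,\ p+\gamma\bar P^*g\} \tag{12}$$

from $g=0$. The map is monotone, so the iterates increase. They are bounded by $Mp$. By induction they are also bounded by $G^*p$, since $G^*p=p+\gamma\bar P^*G^*p$. They therefore converge to a fixed point $g\in\mathcal H$ with

$$0\le g\le\min\{Mp,\ G^*p\}.$$

On each cell either $g=Mp$ or $\bar L^*g=p$. Consequently

$$\langle\bar L^*g,\ Mp-g\rangle=\langle p,\ Mp-g\rangle. \tag{13}$$

Set $\rho=g/(Mp)$ where $p>0$, and $\rho=0$ elsewhere. Then $\rho p=g/M$, and

$$\begin{aligned}M^2\big(2\langle\rho p,Lp\rangle-\mathcal E(\rho p)\big)&=2\langle\bar L^*g,\ Mp-g\rangle-\chi\|g\|_D^2\\&=2M\|p\|_D^2-2\langle p,g\rangle-\chi\|g\|_D^2\\&\ge2M\|p\|_D^2-2\langle p,G^*p\rangle-\chi\|G^*p\|_D^2\\&=2M\|p\|_D^2-\langle p,Kp\rangle\ \ge\ M\|p\|_D^2 .\end{aligned}$$

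The second line uses (13). The third uses $p\ge0$, $0\le g\le G^*p$ and $\chi\ge0$. $\square$

We pass to general features by replacing vectors with their lengths, a device familiar from exact semidefinite relaxations [7].

*Proof.* (of Theorem 2, part (c)) Let $\mathcal Z=\{Z\succeq0:\mathrm{tr}\,Z=1\}$. For $Z\in\mathcal Z$ put $p=(\phi^TZ\phi)^{1/2}\in\mathcal H$, so that $\mathrm{tr}(Z\Sigma)=\|p\|_D^2$. By Cauchy–Schwarz, $\phi^TZ\phi'\le pp'$. For weights in $[0,1]$ the coefficient $\rho(1-\rho')$ in (6) is nonnegative, and so

$$\mathrm{tr}(ZF(\rho))\ge\mathbf E\big[(2\rho-(1+\gamma^2b^2)\rho^2)p^2-2\gamma\rho(1-\rho')pp'\big]=2\langle\rho p,Lp\rangle-\mathcal E(\rho p). \tag{14}$$

Lemma 1 now gives

$$\min_{Z\in\mathcal Z}\ \max_{\rho\in\mathcal H,\ 0\le\rho\le1}\ \mathrm{tr}\big(Z(F(\rho)-\Sigma/\alpha^{\star2})\big)\ge0 .$$

Both sets are compact and convex. The objective is continuous, linear in $Z$ and concave in $\rho$. By the minimax theorem, a single $\rho$ makes it nonnegative for every $Z$. That weight lies in $\mathcal K_{\alpha^\star}$. $\square$

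In Example 1 the features distinguish all three states, and $\|P\|_D^2=\sum_s\mu_s^2/d_s\le2$. Moreover $G=I+9P$ has norm at most $10\sqrt2$. With $b=\sqrt2$, (11) gives $\alpha^\star\le\sqrt{325}<19$ for every $\epsilon$.

### 4.1 Matching lower bounds

We next show that neither the set (8) nor the factor (9) can be improved using the information available to the learner. Consider another finite chain, with its own positive sampling distribution, rewards and observations. Call it *compatible* if it satisfies (4) and its pair $(o,o')$ has the same law as ours. Features and weights in $\mathcal H$ carry over as functions of the observation. All compatible problems share $\bar P$, $\alpha^\star$, and $F(\rho)$ for $\rho\in\mathcal H$.

**Theorem 3.**

*(a) Let $\rho\in\mathcal H$ be nonnegative and let $\alpha\ge1$. Some positive multiple of $\rho$ lies in $\mathcal K_\alpha$ if and only if the following holds for every nonzero $f$ in the feature span: $\langle\rho f,Lf\rangle>0$, and weighted TD with the single feature $f$ has factor at most $\alpha$ on every compatible problem.*

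*(b) Let $\gamma b\ge1$. There is a feature $p\in\mathcal H$ for which no estimator, even one given the exact law of $(o,r,o')$, has a factor smaller than $\alpha^\star$ on all compatible problems. The same holds for any features in $\mathcal H$ whose span contains $p$.*

Part (a) says that (8) is necessary as well as sufficient, if stability and accuracy are to persist on every subspace of the features. Part (b) matches Theorem 2(c) for every observed chain. Its proof uses a realizable twin problem, as in Amortila, Jiang and Szepesvári [1]. The exact constant comes from the following construction.

**Lemma 2.** *Some compatible chain has $\mathcal E(h)=\|L^*h\|_D^2$ for all $h\in\mathcal H$.*

*Proof.* Number the cells from 1, let $\bar d_i$ be their masses, and put $W_{ij}=\bar d_i\bar P_{ij}$. The matrix $\bar P\bar P^*$ is entrywise nonnegative and self-adjoint, with norm at most $b^2$. It splits into irreducible diagonal blocks. Their Perron vectors together give $x>0$ with $\bar P\bar P^*x\le b^2x$. Put $y=\bar P^*x$, so that $\bar d_jy_j=\sum_iW_{ij}x_i$.

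Whenever $W_{ij}>0$, create a state $(i,j)$ with sampling mass

$$d(i,j)=\frac{W_{ij}(\bar Py)_i}{b^2y_j}>0 .$$

Because $\bar Py\le b^2x$, we have $\sum_id(i,j)\le\bar d_j$. Assign any remaining mass to an extra state $(0,j)$. Every state $(i,j)$ is observed as $j$ and moves to $(j,l)$ with probability $\bar P_{jl}$. The law of $(o,o')$ is then unchanged.

For any function $h$ on the new states, $P^*h$ vanishes on the extra states, and elsewhere

$$(P^*h)(i,j)=(\Pi_{\mathcal O}h)_i\,W_{ij}/d(i,j).$$

Since $\sum_jW_{ij}^2/d(i,j)=b^2\bar d_i$, it follows that $\|P^*h\|_D=b\|\Pi_{\mathcal O}h\|_D$. This proves (4), and it gives equality in (5) on $\mathcal H$. $\square$

*Proof.* (of Theorem 3) **(a)** The constraint (8) passes to subspaces, and scaling $\rho$ does not change a fixed point. The forward implication therefore follows from Theorem 2(a).

For the converse, work on the chain of Lemma 2. Let $f=\Phi u$ have unit norm, and put $z=L^*(\rho f)$ and $c=\langle f,z\rangle/\|z\|_D>0$. Choose the reward so that $V=f-cz/\|z\|_D$. Then $\langle z,V\rangle=0$, so TD with feature $f$ returns zero. Also $\|V\|_D^2=\langle V,f\rangle=1-c^2$, so the distance from $V$ to the span of $f$ is $c\|V\|_D$. Either $c=1$, or the assumed factor forces $c\ge1/\alpha$. In both cases

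$$\max_t\,u^TF(t\rho)u=\max_t\big(2t\langle f,z\rangle-t^2\|z\|_D^2\big)=c^2\ge\alpha^{-2}. \tag{15}$$

It remains to find one $t$ that serves every $u$. This is a case of the minimax identity of Asplund and Pták [3], and we include the argument. The concave function $\ell(t)=\min_{\|\Phi u\|_D=1}u^TF(t\rho)u$ vanishes at zero, is positive for small $t>0$, and tends to $-\infty$. It thus has a maximizer $t_0>0$.

By Danskin's theorem, the one-sided derivatives of $\ell$ at $t_0$ are the extreme values of $\partial_t\,u^TF(t\rho)u$ over the minimizing $u$. Zero lies between them. The minimizers form the unit sphere of an eigenspace, on which a quadratic form takes an interval of values. Some minimizer therefore has derivative zero. For that $u$ the maximum in (15) is attained at $t_0$, so $\ell(t_0)\ge\alpha^{-2}$.

**(b)** Again use the chain of Lemma 2. Let $M=\alpha^{\star2}$, and note that $M\ge\langle1,K1\rangle\ge2/(1-\gamma)>1$. Take a unit vector $p$ with $Kp=Mp$, and set

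$$z=L^*G^*p,\qquad V=p-z/M,\qquad R=LV .$$

Then $\langle p,z\rangle=1$ and $\|z\|_D^2=\mathcal E(G^*p)=\langle p,Kp\rangle=M$. Polarizing the identity of Lemma 2 gives $\Pi_{\mathcal O}LL^*=\bar L+\bar L^*+\chi I$ on $\mathcal H$. Hence

$$\Pi_{\mathcal O}Lz=(\bar L+\bar L^*+\chi I)G^*p=\bar LKp=M\bar Lp,$$

and so $\Pi_{\mathcal O}R=0$.

Let the rewards in this problem be deterministic. Its twin has the cells as states, with transition matrix $\bar P$. The twin's reward in each cell is drawn independently from the conditional law of $R(s)$ in that cell. The twin is compatible, since $\|\bar P\|_D\le b$. It also has the same law of $(o,r,o')$, because transitions in Lemma 2 depend only on the current cell.

The twin's value function is zero, so any estimator with a finite factor must return zero on this law. On the first problem, however, $\|V\|_D^2=\langle V,p\rangle=1-1/M>0$, and therefore

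$$\|\Pi_DV-V\|_D^2\le\|V\|_D^2-\langle V,p\rangle^2=\|V\|_D^2/M .$$

The estimator's factor there is at least $\sqrt M=\alpha^\star$. $\square$

With one cell and a constant feature, (2) holds and $\alpha^\star$ equals the first constant of Theorem 2(b). That constant is thus also exact when $\gamma b\ge1$.

The condition $\gamma b\ge1$ cannot simply be deleted from Theorem 2(c). On a fully observed two-cycle with uniform $d$ and $b=1$, (11) gives $\alpha^\star=1$. Yet for $\Phi=(1,0)^T$ and $R=(0,1)^T$, every well-defined $w_\rho$ is zero and has factor $\sqrt{1+\gamma^2}$.

### 4.2 Certification from samples

From now on assume $\|\phi(s)\|_2\le1$, $\Sigma\succeq\lambda I$ with $\lambda>0$, $|r|\le1$ and $\gamma b\ge1$. We use one concentration bound. If $m$ i.i.d. vectors have Euclidean norm at most $c$, then with probability at least $1-\delta$ their average is within

$$c\,\big(1+\sqrt{2\log(1/\delta)}\big)/\sqrt m \tag{16}$$

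of its mean. This follows from McDiarmid's inequality, since the expected deviation is at most $c/\sqrt m$. We apply it to matrices in the Frobenius norm.

For weights in $[0,1]$, the one-sample estimate of $F(\rho)-\alpha^{-2}\Sigma$ has norm at most $b^2+3\le4b^2$. Proposed weights can therefore be tested on fresh data. We accept if the smallest eigenvalue of the estimate exceeds (16) with $c=4b^2$. Weights outside $\mathcal K_\alpha$ are accepted with probability at most $\delta$. Unlike (3), the resulting bound contains no unknown factor.

Searching for weights is harder than testing them, because $\mathcal H$ may be huge. The proof of Theorem 2(c) suggests a small class to search over. For $Z\in\mathcal Z$ and an integer $J\ge1$, round $p=(\phi^TZ\phi)^{1/2}$ up to $\tilde p=\max\{1,\lceil Jp\rceil\}/J$. We call the level sets of $\tilde p$ the *$J$-shells* of $Z$. Grouping states by discretized function values is also the basis of [16], although there the partitions come from pairs of candidate value functions.

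Suppose the shell partition has $\alpha^\star\le\alpha$, and apply Lemma 1 to this partition and to $\tilde p$. We have $0\le\tilde p^2-p^2\le2/J$ and $pp'\le\tilde p\tilde p'$, and the coefficient of $p^2$ in (14) is at most 1. So some $\rho$ with values in $[0,1]$, constant on shells, satisfies

$$\mathrm{tr}\big(Z(F(\rho)-\alpha^{-2}\Sigma)\big)\ge-2/J. \tag{17}$$

If $\rho$ takes the value $\theta_j$ on shell $j$, then $\mathrm{tr}(ZF(\rho))=a^T\theta-\theta^TB\theta$. Writing $e,e'\in\mathbb R^J$ for the shell indicators of $s,s'$, the coefficients are

$$a=2\,\mathbf E\big[\phi^TZ(\phi-\gamma\phi')\,e\big],\qquad B=\mathbf E\big[(1+\gamma^2b^2)(\phi^TZ\phi)\,ee^T-\gamma(\phi^TZ\phi')(ee'^T+e'e^T)\big].$$

Both integrands have norm at most $4b^2$, and $B\succeq0$ by concavity. A weight satisfying (17) can thus be found by a concave quadratic program in $J$ variables.

### 4.3 Efficient optimization of the weights

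We combine these small programs by online gradient descent on $Z$ [18], following the regret-based approach to semidefinite programming [2]. Given a target factor $\alpha\ge1$ and tolerances $\eta,\delta\in(0,1)$, set

$$c=4b^2,\qquad\tau=\frac{\eta\lambda}{20\alpha^2},\qquad J=\lceil1/\tau\rceil,\qquad T=\lceil c^2/\tau^2\rceil,$$

$$m=\Big\lceil(cJ/\tau)^2\big(1+\sqrt{2\log(3T/\delta)}\big)^2\Big\rceil .$$

Start from $Z_1=I/k$, and for $t=1,\dots,T$ do the following.

1. Estimate $a$ and $B$ for $Z_t$ from $m$ fresh samples, and project $\hat B$ onto the positive semidefinite cone.
2. Maximize $\hat a^T\theta-\theta^T\hat B\theta$ over $[0,1]^J$ to accuracy $\tau$. Call the resulting weight $\rho_t$.
3. Estimate $X_t=F(\rho_t)-\alpha^{-2}\Sigma$ from $m$ further samples. Let $Z_{t+1}$ be the Frobenius projection of $Z_t-\hat X_t/(c\sqrt T)$ onto $\mathcal Z$.

Put $\bar\rho=\frac1T\sum_t\rho_t$ and $\sigma=\lambda/(4\alpha^2)$. Return the least-squares TD estimate $\hat w$, obtained by replacing the expectations in (1), for the weight $\bar\rho$, with averages over $\lceil36\sigma^{-4}\eta^{-2}(1+\sqrt{2\log(2/\delta)})^2\rceil$ fresh samples.

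**Theorem 4.** *Suppose every $J$-shell partition has $\alpha^\star\le\alpha$. With probability at least $1-2\delta$, we have $\bar\rho\in\mathcal K_{(1+\eta)\alpha}$ and*

$$\|\Phi\hat w-V\|_D\le(1+\eta)\,\alpha\,\|\Pi_DV-V\|_D+\eta .$$

*The algorithm observes only $(\phi,r,\phi')$. Its sample size and number of arithmetic operations are polynomial in $k,\alpha,b,1/\lambda,1/\eta$ and $\log(1/\delta)$.*

The hypothesis holds for all features if $\alpha$ is the maximum of $\alpha^\star(\mathcal O)$ over all partitions of $S$. No smaller factor can be certified for all feature maps from $b$ and the law of $(\phi,r,\phi')$. To see this, apply Theorem 3(b) to the indicator features of a maximizing partition, rescaling the rewards so that $|r|\le1$.

*Proof.* Apply (16) conditionally on the past and take a union bound. With probability at least $1-\delta$, all $3T$ estimates are within $\tau/J$ of their means. Projection does not move $\hat B$ further from $B$. Since $\|\theta\|_2^2\le J$, the objective in step 2 is uniformly accurate to $2\tau$. Together with (17), this gives

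$$\mathrm{tr}(Z_tX_t)\ge-2\tau-4\tau-\tau=-7\tau .$$

For any $Z\in\mathcal Z$, nonexpansiveness of the projection gives

$$\|Z_{t+1}-Z\|_F^2\le\|Z_t-Z\|_F^2-\frac2{c\sqrt T}\,\mathrm{tr}\big((Z_t-Z)\hat X_t\big)+\frac1T .$$

Summing over $t$ and using $\|Z_1-Z\|_F\le1$, we get

$$\frac1T\sum_t\mathrm{tr}\big((Z_t-Z)\hat X_t\big)\le c/\sqrt T\le\tau .$$

Replacing $\hat X_t$ by $X_t$ costs at most $2\tau$, so $\frac1T\sum_t\mathrm{tr}(ZX_t)\ge-10\tau$ for every $Z$. By concavity of $F$,

$$F(\bar\rho)\succeq\alpha^{-2}\Sigma-10\tau I\succeq(1-\eta/2)\,\alpha^{-2}\Sigma\succeq\big((1+\eta)\alpha\big)^{-2}\Sigma .$$

This proves the first claim.

For $A=A(\bar\rho)$, the same display gives $A+A^T\succeq F(\bar\rho)\succeq2\sigma I$. Hence $\|A^{-1}\|_2\le1/\sigma$ and $\|w_{\bar\rho}\|_2\le1/\sigma$. Write $\hat w=\hat A^{-1}\hat v$. The summands of $\hat A$ have norm at most 2. Those of $\hat v-\hat Aw_{\bar\rho}$ have mean zero and norm at most $3/\sigma$. By (16), with probability at least $1-\delta$,

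$$\|\hat A-A\|_2\le\sigma/2\qquad\text{and}\qquad\|\hat v-\hat Aw_{\bar\rho}\|_2\le\sigma\eta/2 .$$

Then $\hat A$ is invertible and $\|\hat w-w_{\bar\rho}\|_2\le\eta$. Theorem 2(a) and the triangle inequality complete the proof. $\square$

## 5 Conclusion

We have shown that distribution optimization can make TD an optimal off-policy estimator. One convex constraint certifies the error in the norm of the original data, without reference to the stationary distribution. In the non-contractive regime, it can always be met at exactly the best factor that the observed transitions and the bound $b$ allow.

The optimality is in the worst case over features and compatible chains. A learner who knows that its observations are Markov, or who sees long trajectories, may do better. The factor in Theorem 4 is governed by the shell partitions, and it can exceed $\alpha^\star$ for a particular observation partition, since aggregation can greatly worsen coverage [6]. We have not optimized the polynomial sample bound or tested the method experimentally. Finding the best weights for a specific feature set at a practical cost remains open.
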